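# Successive Overrelaxation from Several Corners for the Discrete Dirichlet Problem

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the number of overrelaxation sweeps needed to solve

$$Au=b, \tag{1.1}$$

where $A$ is the discrete Dirichlet Laplacian in $d\ge2$ dimensions. Let $h=1/N$ be the mesh size, rescale the mesh to $\mathbb Z^d$, and let the region $R$ be a subset of the cube $Q_N=\{1,\dots,N-1\}^d$. Functions on $R$ are extended by zero, and

$$(Au)(x)=u(x)-\frac1{2d}\sum_{|y-x|=1}u(y),\qquad x\in R.$$

The eigenvalues of $A$ lie in $[2/N^2,2]$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A=(u,Au)^{1/2}$.

A natural ordering of the mesh can begin at any corner $\sigma\in\{-1,1\}^d$. The corresponding splitting is $A=I-L_\sigma-L_\sigma^T$, where

$$(L_\sigma u)(x)=\frac1{2d}\sum_{j=1}^d u(x+\sigma_je_j),\qquad L_\sigma^T=L_{-\sigma}.$$

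One step of successive overrelaxation (SOR) replaces $u$ by $u+\omega(I-\omega L_\sigma)^{-1}(b-Au)$.

Let $\Sigma$ be a nonempty set of corners. A *$\Sigma$-method of length $n$* is a computation

$$v_0=b,\qquad v_i=K_i\sum_{j<i}c_{ij}v_j\quad(1\le i\le n),\qquad u=\sum_{j\le n}c_jv_j=Bb. \tag{1.2}$$

Here the coefficients are real scalars, and each $K_i$ is either $A$ or a *sweep* $(I-\omega_iL_{\sigma})^{-1}$, with its own $\sigma\in\Sigma$ and $0\le\omega_i\le2$. The method has *accuracy* $\epsilon$ if $\|I-BA\|_A\le\epsilon$. This class allows variable relaxation factors and any semi-iterative or second-degree acceleration.

For fixed accuracy, SOR needs length $O(N)$ [1]. The symmetric method (SSOR) uses two opposite corners. Following Sheldon [2] and Habetler and Wachspress [3], Young [4] gave parameters for which accelerated SSOR needs length $O(N^{1/2})$. He stressed that these depend on $h$ alone and serve for nonrectangular regions as well. Since a second corner gains so much, it is natural to ask what the other corners can gain, and which of them are needed.

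The answer depends on the convex hull of $\Sigma$. We say that $\Sigma$ *surrounds the origin* if $0$ is an interior point of this hull.

Our first object is to show that if $\Sigma$ surrounds the origin, then accuracy $\epsilon\le\frac12$ is attained with

$$n=O(\log N\,\log(1/\epsilon)). \tag{1.3}$$

This holds for the mesh points of any fixed Lipschitz domain. In the plane it holds for *all* simply connected mesh regions, however irregular, with an absolute constant and with parameters that depend on $h$ alone.

Our second object is the converse, on the cube. No set of corners improves the order in (1.3) for $1/N\le\epsilon\le\frac14$. If $\Sigma$ does not surround the origin, then the length needed for accuracy $\frac14$ is at least a constant times a positive power of $N$, whatever the coefficients. For $d=2,3$, fixed small $\epsilon$, and polynomially bounded coefficients, we find that the least length is

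$$\Theta(\log N),\qquad N^{1/2+o(1)},\qquad\text{or}\qquad N^{1+o(1)}, \tag{1.4}$$

according as the origin lies inside, on the boundary of, or outside the hull. In this sense a third corner in the plane leaves Young's exponent unchanged, while the fourth reduces the length to a logarithm. In three dimensions the four vertices of an inscribed regular tetrahedron suffice, although no sweep is then the reverse of another.

The classical bounds for generalized SSOR [5] and for modified incomplete factorizations [6, 7] are also of order $N^{1/2}$. The order (1.3) is that of the Peaceman–Rachford method on a rectangle [8], which solves equations along lines. Changes of ordering were used by Stone [9], together with a cycle of parameters, by Tavakoli [10] for parallel SOR, and by Zhao [11] for eikonal equations. We know of no earlier bound (1.3) for methods of the form (1.2), or of a criterion on the set of corners.

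Our construction is related to the multilevel preconditioners of [12, 13]. Its recursion is modeled on the approximate inverse chains of Peng and Spielman [14]. In their analysis the errors of the levels add up, whereas here a fixed accuracy at each level is shown to suffice. No coarse mesh or auxiliary matrix is used. We do not compute the constants, and we do not claim to improve on multigrid, whose cost has no factor $\log N$.

## 2. A STATIONARY METHOD USING SEVERAL CORNERS

Let $0<\theta\le1$. We call $R$ *$\theta$-regular* if one of the following conditions holds.

(a) For every lattice point $z\notin R$ and every $r\ge1$, some ball of radius $\theta r$, with center within $r$ of $z$, contains no point of $R$.

(b) $d=2$, and every lattice point $z\notin R$ is joined to a point at distance at least $\theta N$ from $z$ by a path of king's moves avoiding $R$.

If $\Omega$ is a Lipschitz domain in the unit cube, then $\{x:hx\in\Omega\}$ satisfies (a) with $\theta$ independent of $h$, by the exterior cone condition. A plane mesh region is *simply connected* if its complement is connected by king's moves. It then satisfies (b) with $\theta=1$.

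Throughout, $c$ and $C$ denote positive constants depending only on $d$, $\Sigma$ and $\theta$. In Sections 2–4, $\Sigma$ surrounds the origin and $R$ is $\theta$-regular. Thus every $z\in\mathbb R^d$ has a representation

$$z=\sum_{\sigma\in\Sigma}c_\sigma\sigma,\qquad c_\sigma\ge0,\qquad \sum c_\sigma\le C|z|. \tag{2.1}$$

Let $\gamma$ be a nearest-neighbor lattice path from $0$ to $X$, with $|\gamma|$ steps. Put $(T_\gamma u)(x)=u(x+X)$ if $x+\gamma\subset R$, and $(T_\gamma u)(x)=0$ otherwise. Then $\|T_\gamma\|\le1$, and products of these operators correspond to concatenations of paths. A *$\sigma$-path* is one whose steps are among the $\sigma_je_j$. For $\ell\ge0$ let

$$F_\sigma(\ell)=\frac1{\ell+1}(I-\omega L_\sigma)^{-1},\qquad \omega=\frac{2\ell}{\ell+1}.$$

The Neumann series shows that $F_\sigma(\ell)$ is the expectation $\mathbf E\,T_\gamma$ for a random $\sigma$-path. The number of steps is geometric with mean $\ell$, and the steps are independent and uniform. For this path

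$$\mathbf EX=\frac\ell d\,\sigma,\qquad \mathbf EXX^T=\frac\ell d\,I+\frac{2\ell^2}{d^2}\,\sigma\sigma^T. \tag{2.2}$$

**LEMMA 2.1.** *For all sufficiently large $\ell$ there is a convex combination $S=\mathbf E\,T_\gamma$ of at most $C$ products, each of at most $C$ factors $F_\sigma(\ell')$ with $\sigma\in\Sigma$ and $\ell'\le C\ell$, such that each $F_\sigma(\ell)$, $\sigma\in\Sigma$, has weight at least $c$, and*

$$\mathbf EX=0,\qquad \mathbf EXX^T=\frac td\,I,\qquad \mathbf E(1+|\gamma|/\ell)^4\le C, \tag{2.3}$$

*where $t=t(\ell)=\ell+2\ell^2/d$. The combination does not depend on $R$.*

*Proof.* Let $z$ range over $(\sqrt3/d)\{-1,0,1\}^d$. No nonzero polynomial of degree at most two vanishes on this set. Hence the points $(z,zz^T)$ affinely span the space of pairs (vector, symmetric matrix), and their centroid $(0,2I/d^2)$ is interior to their convex hull.

Represent $z$ by (2.1) and form the product $\prod_\sigma F_\sigma(dc_\sigma\ell/j)^j$. By (2.2), its path satisfies

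$$(\mathbf EX/\ell,\ \mathbf EXX^T/\ell^2)=(z,zz^T)+O(1/j+1/\ell).$$

For a fixed large integer $j$ and all large $\ell$, the convex hull of these perturbed points contains a fixed ball about the centroid. Also $t/(d\ell^2)\to2/d^2$. We can therefore give each $F_\sigma(\ell)$ a small fixed weight and distribute the remaining weight among the products so that the two equalities in (2.3) hold. The inequality follows from the moments of the geometric distribution. ∎

If $\Sigma$ contains all corners, or if $d=3$ and $\Sigma=\{\sigma:\sigma_1\sigma_2\sigma_3=1\}$, then (2.2) shows that we may simply take

$$S=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}F_\sigma(\ell).$$

The method involves a large constant $\ell_0$ and a large integer $m$. Let $J=\lceil\log_2N\rceil$, and for $0\le k\le J$ proceed as follows.

If $4^k/m\ge t(\ell_0)$, choose $\ell$ with $t(\ell)=4^k/m$, let $S_k$ be the matrix of Lemma 2.1, and put $m_k=m$. Otherwise put $S_k=I-A$ and $m_k=4^k$. Define $W_kf$ to be the result of $m\,m_k$ iterations of

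$$z\leftarrow\frac{f+m_kS_kz}{1+m_k}, \tag{2.4}$$

starting from $z=f$. Finally let

$$B_{J+1}=0,\qquad B_k=W_k\left[4^k(I+W_k)+B_{k+1}W_k\right],\qquad B=B_0. \tag{2.5}$$

One application of $B$ uses each $W_k$ twice. For fixed $\ell_0$ and $m$ it is therefore a $\Sigma$-method of length $O(\log N)$. Its coefficients are $O(N^2)$: except at the boundedly many levels where $S_k=I-A$, the vector $W_kf$ is a combination of $f$ and of results of sweeps, with nonnegative coefficients of sum at most one.

**THEOREM 2.2.** *Let $\Sigma$ surround the origin. There are $\ell_0$ and $m$, depending only on $d$, $\Sigma$ and $\theta$, such that*

$$\|I-BA\|_A\le\tfrac12$$

*for every $N\ge2$ and every $\theta$-regular $R\subset Q_N$. Hence the iteration $u\leftarrow u+B(b-Au)$ attains accuracy $\epsilon\le\frac12$ with length at most $C\log N\log(1/\epsilon)$.*

The proof occupies the next two sections. We show that $W_k$ is close to $(I+4^kA)^{-1}$ in a sense strong enough that the errors of different levels do not accumulate.

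## 3. ESTIMATES NEAR THE BOUNDARY

Let $\rho(x)$ be the Euclidean distance from $x$ to $\mathbb Z^d\setminus R$. We first show that a succession of sweeps can be steered out of the region.

**LEMMA 3.1.** *There are constants $\eta>0$ and $C_1\ge1$ with the following property. Let $\ell\ge1$, $r\ge C_1\ell$, $x_0\in R$ and $\rho(x_0)\le r$. Then there are $\sigma^1,\dots,\sigma^M\in\Sigma$, with $M\le Cr/\ell$, such that the path $x+\gamma_1\cdots\gamma_M$ leaves $R$ whenever $|x-x_0|\le\eta r$ and each $\gamma_i$ is a $\sigma^i$-path with displacement within $\eta\ell$ of $\ell\sigma^i$.*

*Proof.* Say that one curve *follows* another within a given distance if they can be parametrized so that corresponding points are never farther apart than that distance. We first find a polygon $\Pi$ starting at $x_0$, with at most two sides and length at most $Cr$, such that every lattice path following $\Pi$ within $\theta r/2$ leaves $R$.

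Choose a lattice point $z\notin R$ with $|z-x_0|\le r$. In case (a), take the segment from $x_0$ to the center of the ball associated with $z$ and $r$. In case (b) with $r\ge\theta N/10$, take a horizontal segment of length $N+r$.

In the remaining case, use coordinates centered at $x_0$. The king's path from $z$ leaves $[-4r,4r]^2$. After a rotation through a multiple of $\pi/2$, it therefore crosses $[2r,4r]\times[-4r,4r]$ from one long side to the other. Let $\Pi$ run from $x_0$ to $(3r,-5r)$ and then to $(3r,5r)$. A lattice path following $\Pi$ within $r/2$ crosses the same rectangle between its short sides, so it meets the king's path. Two such paths that meet share a lattice point, and this point is outside $R$.

Now divide $\Pi$ into boundedly many segments whose lengths are at most a small fixed multiple of $r$. Expand their displacements by (2.1), and round the coefficients down to multiples of $\ell$. The total rounding error is $O(\ell)$. For large $C_1$ we obtain a polygon with sides $\ell\sigma^1,\dots,\ell\sigma^M$, $M\le Cr/\ell$, which follows $\Pi$ within $\theta r/4$. The path in the statement follows this polygon within $\eta r+M\eta\ell+C\ell$. This is at most $\theta r/4$ if $\eta$ is small and $C_1$ is large. ∎

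For the matrix $S$ of Lemma 2.1 we write

$$G=I-S,\qquad H=tA,\qquad \psi=(1+\rho/\ell)^{-2}.$$

The matrix $G$ need not be symmetric. However, since $\|T_\gamma\|\le1$,

$$\|v\|_G^2:=(v,Gv)\ge\tfrac12\mathbf E\|v-T_\gamma v\|^2. \tag{3.1}$$

**LEMMA 3.2.** *If $\ell_0$ is large enough and $\ell\ge\ell_0$, then*

$$\|\psi v\|\le C\|v\|_G. \tag{3.2}$$

*Moreover, with $D(x)=\sum_{|y-x|=1}(v(x)-v(y))^2$, we have for all $r\ge1$*

$$\sum_{x\in R,\ \rho(x)\le r}v(x)^2\le Cr^2\sum_{x\in R,\ \rho(x)\le Cr}D(x). \tag{3.3}$$

*Proof.* Let $\ell\ge1$ and $r\ge C_1\ell$. Partition $\{x\in R:\rho(x)\le r\}$ by a grid of cubes of diameter $\eta r$. For a nonempty part $Y$, choose $x_0\in Y$ and paths $\gamma_i$ as in Lemma 3.1. Then $T_{\gamma_1}\cdots T_{\gamma_M}v=0$ on $Y$, and so

$$v=\sum_{i=1}^MT_{\gamma_1}\cdots T_{\gamma_{i-1}}(v-T_{\gamma_i}v)\qquad\text{on }Y.$$

Consequently

$$\sum_Yv^2\le M\sum_{i=1}^M\sum_{Y^*}(v-T_{\gamma_i}v)^2, \tag{3.4}$$

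where $Y^*$ consists of the points of $R$ within $Cr$ of $x_0$. The sets $Y^*$ have bounded overlap, and $\rho\le Cr$ on them.

Take $\ell=1$ and let $\gamma_i$ have displacement exactly $\sigma^i$. Splitting each $\gamma_i$ into its $d$ steps and summing over $Y$ gives (3.3) for $r\ge C_1$. Enlarging $C$ gives it for $r\ge1$.

Now let $\ell$ be large. For the path of $F_\sigma(\ell)$, the vector $X/\ell$ tends in distribution to $\sigma/d$ times a standard exponential variable. Hence, for each $\sigma\in\Sigma$, the path of $S$ has probability at least $c$ of being a $\sigma$-path with displacement within $\eta\ell$ of $\ell\sigma$. Average (3.4) over paths conditioned on these events, sum over $Y$, and use (3.1). This gives

$$\sum_{\rho\le r}v^2\le C(r/\ell)^2\|v\|_G^2.$$

Put $r=2^iC_1\ell$, multiply by $2^{-4i}$, and sum over $i\ge0$ to obtain (3.2). ∎

The next lemma is a discrete boundary decay estimate. Its proof combines Wannebo's argument for Hardy inequalities [15] with weighted estimates of the kind used by Davies [16].

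**LEMMA 3.3.** *There is a constant $p\in(\frac12,\frac34]$ such that, for all $\ell\ge1$,*

$$\|\psi u\|\le C\|Hu\|^p\|u\|^{1-p}. \tag{3.5}$$

*Proof.* Let $0<s\le\frac12$, put $w=\rho^{-2s}$ on $R$, and let $\Theta=\|\rho^{-1-s}u\|$. Apply (3.3) to $u$, multiply by $r^{-3-2s}$, and integrate over $r\ge1$. We obtain

$$\Theta^2\le\frac Cs\sum_RwD, \tag{3.6}$$

with $C$ independent of $s$.

Expand $2d(Au,wu)$ as a sum over edges. An edge from $x\in R$ to the complement contributes $w(x)u(x)^2$. An edge $xy$ within $R$ contributes

$$\tfrac12(w(x)+w(y))(u(x)-u(y))^2+\tfrac12(w(x)-w(y))(u(x)+u(y))(u(x)-u(y)).$$

Since $|w(x)-w(y)|\le Cs\,w(x)/\rho(x)$, the arithmetic–geometric mean inequality gives

$$\sum_RwD\le8d(Au,wu)+Cs^2\Theta^2.$$

Insert this in (3.6), and fix $s$ so small that the term $Cs\Theta^2$ can be absorbed on the left. By Hölder's inequality,

$$\Theta^2\le C\|Au\|\,\|wu\|\le C\|Au\|\,\Theta^{2s/(1+s)}\|u\|^{(1-s)/(1+s)}.$$

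Thus $\Theta\le C\|Au\|^p\|u\|^{1-p}$ with $p=(1+s)/2$. Since $\psi\le(\ell/\rho)^{1+s}$ and $\ell^2\le Ct$, (3.5) follows. ∎

## 4. CONVERGENCE OF THE METHOD

Fix $\ell_0\ge1$ as required by Lemmas 2.1 and 3.2.

**LEMMA 4.1.** *For $\ell\ge\ell_0$ and all real $u,v$ on $R$,*

$$|(v,(H-G)u)|\le C\|v\|_G\,(\|Hu\|+\|\psi u\|). \tag{4.1}$$

*The same holds with $G^T$ in place of $G$.*

*Proof.* Let $G_0$ and $H_0$ be the corresponding operators on all of $\mathbb Z^d$. If the path $x+\gamma$ leaves $R$, then $\rho(x)$ and $\rho(x+X)$ are at most $|\gamma|$, so that $1\le\psi(x)\psi(x+X)(1+|\gamma|/\ell)^4$. By (2.3),

$$|(v,(G-G_0)u)|\le C\|\psi v\|\,\|\psi u\|. \tag{4.2}$$

In particular, $(v,G_0v)\le C\|v\|_G^2$ by (3.2). Since $(v,Hu)=(v,H_0u)$, it remains to estimate $(v,(H_0-G_0)u)$.

For $\xi\in[-\pi,\pi]^d$ put

$$a(\xi)=1-\frac1d\sum_j\cos\xi_j,\qquad z_\sigma(\xi)=\frac1d\sum_je^{i\sigma_j\xi_j}, \tag{4.3}$$

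and let $\mu=\min(1,\ell|\xi|)$. The symbols of $H_0$ and $G_0$ are $ta$ and $g=1-\mathbf Ee^{i\xi\cdot X}$. We claim that

$$|ta-g|\le C\mu\,ta,\qquad \operatorname{Re}g\ge c\mu^2. \tag{4.4}$$

The first inequality follows from (2.3) and Taylor's formula when $\ell|\xi|\le1$, and from $|g|\le2$ otherwise. For the second, note that $F_\sigma(\ell)$ has symbol $1/(1+w)$, where $w=\ell(1-z_\sigma)$. As $\operatorname{Re}w\ge0$,

$$\operatorname{Re}\Big(1-\frac1{1+w}\Big)=\frac{\operatorname{Re}w+|w|^2}{|1+w|^2}\ge\frac14\min(1,|w|^2).$$

Now $1-z_\sigma=a-(i/d)\sum_j\sigma_j\sin\xi_j$, and $\Sigma$ spans $\mathbb R^d$. Hence $\max_{\sigma\in\Sigma}|1-z_\sigma|\ge c|\xi|$. Each $F_\sigma(\ell)$ has weight at least $c$ in $S$, and the other terms contribute nonnegatively to $\operatorname{Re}g$. This proves (4.4).

Convolve the indicator of $\{\rho>2\ell\}$ with a smooth probability kernel scaled to the open ball of radius $\ell$. The resulting function $\chi$ vanishes where $\rho\le\ell$ and equals one where $\rho\ge3\ell$. Its first and second differences are $O(\ell^{-1})$ and $O(\ell^{-2})$. Put $u_1=\chi u$ and $u_2=u-u_1$.

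With $\zeta=\min(1,\max(0,5-\rho/\ell))$, the identity

$$(\zeta u,A(\zeta u))=(\zeta^2u,Au)+\frac1{2d}\sum_{\text{edges }xy}(\zeta(x)-\zeta(y))^2u(x)u(y)$$

shows that $t\sum(u(x)-u(y))^2\le C(\|Hu\|+\|\psi u\|)^2$, where the sum is over edges in $\{\rho\le4\ell\}$. Only these edges occur in

$$(Hu_1-\chi Hu)(x)=\frac t{2d}\sum_{|y-x|=1}(\chi(x)-\chi(y))(u(y)-u(x))+u(x)(H_0\chi)(x).$$

Therefore

$$\|Hu_1\|+\|Hu_2\|+\|u_2\|\le C(\|Hu\|+\|\psi u\|). \tag{4.5}$$

Since $u_1$ vanishes next to the complement of $R$, we have $H_0u_1=Hu_1$. Parseval's formula and (4.4) give

$$|(v,(H_0-G_0)u_1)|\le C(v,G_0v)^{1/2}\|Hu_1\|\le C\|v\|_G\|Hu_1\|.$$

The functions $u_2$ and $Hu_2$ are supported in $\{\rho\le4\ell\}$, and $u_2(x+X)\ne0$ implies $\rho(x)\le3\ell+|\gamma|$. Thus by (2.3),

$$|(v,(H_0-G_0)u_2)|\le C\|\psi v\|(\|Hu_2\|+\|u_2\|).$$

These two estimates, with (3.2), (4.2) and (4.5), prove (4.1). Transposing $G$ reverses the paths and conjugates $g$, which affects none of the estimates. ∎

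Fix $q$ with $\frac12<q<p$, and put

$$V_k=(I+4^kA)^{-1},\qquad \Delta_k=W_k-V_k,\qquad \varphi(\lambda)=\min(\lambda,4)^q.$$

**LEMMA 4.2.** *For all $k$,*

$$\|\Delta_k\,\varphi(4^kA)^{-1}\|\le\delta,\qquad \|\varphi(4^kA)^{-1}\Delta_k\|\le\delta, \tag{4.6}$$

*where $\delta=Cm^{1/2-p}$ and $C$ is independent of $m$.*

*Proof.* Let $G=I-S_k$, $Z=(I+m_kG)^{-1}$, and $[f]=\|f-V_kf\|^p\|f\|^{1-p}$. Note that $\|f-V_kf\|\le[f]$. We first show that

$$\|(Z-V_k)f\|\le Cm^{1/2-p}[f]. \tag{4.7}$$

At the levels where $S_k=I-A$ we have $Z=V_k$. At the other levels $V_k=(I+mH)^{-1}$, so $u=V_kf$ satisfies $Hu=(f-V_kf)/m$ and $\|u\|\le\|f\|$. By (3.5),

$$\|Hu\|+\|\psi u\|\le Cm^{-p}[f].$$

For a unit vector $y$ let $v=Z^Ty$. Then $\|v\|^2+m\|v\|_G^2=(v,y)$, whence $\|v\|_G\le m^{-1/2}$. Since $(y,(Z-V_k)f)=m(v,(H-G)u)$, Lemma 4.1 gives (4.7).

By (2.4),

$$W_k-Z=\Big(\frac{m_k}{1+m_k}S_k\Big)^{m\,m_k}(I-Z),$$

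and the first factor has norm at most $2^{-m}$. Hence $\|\Delta_kf\|\le Cm^{1/2-p}[f]$.

Decompose $f=\sum_{i\ge0}f_i$ according to the spectrum of $4^kA$, using the interval $(1,\infty)$ for $i=0$ and $(2^{-i},2^{1-i}]$ for $i\ge1$. Then

$$[\varphi(4^kA)^{-1}f_i]\le C2^{-i(p-q)}\|f\|.$$

Summation gives the first inequality in (4.6). The same argument for the transposes gives the second. ∎

*Proof of Theorem 2.2.* Choose $\delta_0>0$ with $2\cdot4^{-q}+8\delta_0<1$. This is possible because $q>\frac12$. We first show that (2.5) gives

$$\|A^{1/2}BA^{1/2}\|\le C_2, \tag{4.8}$$

with $C_2$ independent of $J$, for *any complex* matrices $W_k=V_k+\Delta_k$ satisfying (4.6) with $\delta=\delta_0$.

Given $f$, put $f_0=f$ and $f_{k+1}=W_kf_k$. Let $P_k$ be the spectral projection of $A$ for $(0,4^{-k}]$, and set

$$r_k=f_k-P_kf,\qquad \alpha_k=2^k\|\varphi(4^kA)^{-1}r_k\|,\qquad \beta_k=2^k\|P_kf\|.$$

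Then $2^k\|f_k\|\le4\alpha_k+\beta_k$. The spectral theorem gives $\alpha_0^2+\sum\beta_k^2\le C\|A^{-1/2}f\|^2$. Also

$$r_{k+1}=V_kr_k+\Delta_kf_k+(V_kP_k-P_{k+1})f.$$

We apply $\varphi(4^{k+1}A)^{-1}$ to this equation. For the first term, considering $\lambda\le1$ and $\lambda\ge1$ separately shows that

$$\frac{\varphi(\lambda)}{(1+\lambda)\varphi(4\lambda)}\le4^{-q}.$$

For the second we use (4.6) and the monotonicity of $\varphi$. For the third we use $|(1+\lambda)^{-1}-\mathbf 1_{\lambda\le1/4}|\le\varphi(4\lambda)$, valid for $0<\lambda\le1$. The result is

$$\alpha_{k+1}\le(2\cdot4^{-q}+8\delta_0)\,\alpha_k+(2+2\delta_0)\,\beta_k.$$

As the coefficient of $\alpha_k$ is less than one, $\sum\alpha_k^2\le C(\alpha_0^2+\sum\beta_k^2)$. Therefore

$$\sum_k4^k\|W_{k-1}\cdots W_0f\|^2\le C\|A^{-1/2}f\|^2.$$

The same holds with each $W_k$ replaced by its adjoint. Since $\|W_k\|\le1+4\delta_0$ and

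$$B=\sum_{k=0}^J4^k\,W_0\cdots W_{k-1}(W_k+W_k^2)W_{k-1}\cdots W_0,$$

the Cauchy–Schwarz inequality gives (4.8).

Return to the actual matrices $W_k$, with $m$ so large that $\delta<\delta_0$. Let $B(z)$ be obtained from (2.5) by using $V_k+z\Delta_k$ in place of $W_k$. It is a polynomial in $z$ and satisfies (4.8) for $|z|\le\delta_0/\delta$. By Schwarz's lemma,

$$\|A^{1/2}(B(1)-B(0))A^{1/2}\|\le2C_2\delta/\delta_0.$$

For $z=0$ the relation $4^kAV_k=I-V_k$ gives $I-AB_k=V_k^2(I-AB_{k+1})$. Thus $I-AB(0)=\prod_kV_k^2$, which has norm at most $\|V_J\|^2\le\frac19$. It remains to choose $m$ so that $2C_2\delta/\delta_0\le\frac13$. ∎

## 5. LOWER BOUNDS ON THE CUBE

In this section $R=Q_N$, the set $\Sigma$ is arbitrary, and $N$ is sufficiently large. The first bound uses exponential weights in the manner of Combes and Thomas [17]. It concerns a single right side, so it also applies when the coefficients are chosen adaptively.

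**THEOREM 5.1.** *Suppose that $\Sigma$ does not surround the origin. There are a constant $\epsilon_0>0$ and, for each large $N$, a right side $b$ with solution $\bar u$ such that the following holds. If the coefficients in (1.2) have modulus at most $\Lambda$, where $\Lambda\ge1$, and $\|u-\bar u\|_A\le\epsilon_0\|\bar u\|_A$, then*

$$n+1\ge c\,\big(N/\log(\Lambda N)\big)^{1/2}.$$

*If the origin is outside the convex hull of $\Sigma$, then $n+1\ge cN/\log(\Lambda N)$.*

*Proof.* Choose a unit vector $\nu$ with $\nu\cdot\sigma\ge0$ on $\Sigma$, with strict inequalities in the second case. Measure $x$ from the center of the cube, and let $b$ be the indicator of $\{\nu\cdot x\le0\}$.

The value $\bar u(x)$ is the expected time that simple random walk from $x$ spends in this half of the cube before leaving the cube. By the invariance principle, $\bar u\ge cN^2$ on the ball of radius $N/8$ about $N\nu/4$. On the other hand,

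$$\|u-\bar u\|\le N\epsilon_0\|\bar u\|_A\le\epsilon_0N^{2+d/2}.$$

For small $\epsilon_0$, it follows that $|u(x)|\ge1$ at some point of that ball. At this point $\nu\cdot x\ge N/8$.

For $0<\kappa\le1$ let $\|f\|_*=\max_xe^{\kappa\nu\cdot x}|f(x)|$. Then $\|b\|_*\le1$, $\|A\|_*\le4$, and

$$\|2L_\sigma\|_*\le\frac1d\sum_je^{-\kappa\sigma_j\nu_j}\le1+\frac{\kappa^2-\kappa\,\nu\cdot\sigma}d. \tag{5.1}$$

Since $L_\sigma^{dN}=0$, every $K_i$ has norm at most $dNe^{\kappa^2N}$. Induction in (1.2) gives $\|u\|_*\le(2d\Lambda Ne^{\kappa^2N})^{n+1}$. Hence

$$\kappa N/8\le(n+1)\left(\log(2d\Lambda N)+\kappa^2N\right). \tag{5.2}$$

Take $\kappa^2=N^{-1}\log(2d\Lambda N)$ to obtain the first assertion, which is trivial if this number exceeds one. In the second case, (5.1) gives $\|2L_\sigma\|_*\le1$ for a fixed small $\kappa$. The term $\kappa^2N$ can then be omitted from (5.2). ∎

The second bound places no restriction on the coefficients. The summation over scales in part (i) is a device from rational approximation; compare Newman [18].

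**THEOREM 5.2.** *Let a $\Sigma$-method of length $n$ have accuracy $\epsilon\le\frac14$ on $Q_N$, where $N$ is large.*

(i) *For every $\Sigma$, we have $n\ge c\min\{\log N\log(1/\epsilon),\,N^{1/4}\}$.*

(ii) *If $\Sigma$ does not surround the origin, then $n\ge cN^{1/(2d+4)}$.*

*Proof.* We may assume $n\ge1$. Let $\Phi(\xi)$ be the symbol of $I-BA$, obtained by replacing $A$ by $a(\xi)$ and $L_\sigma$ by $z_\sigma(\xi)/2$, as in (4.3). We first show that, on the torus,

$$\operatorname{meas}\{\xi:|\Phi(\xi)|>\epsilon\}\le Cn/N. \tag{5.3}$$

Extend $A$ and $L_\sigma$ by zero to $\{0,\dots,N-1\}^d$. For $\xi^0\in(0,2\pi/N)^d$, compare them with the same difference operators under the boundary conditions $u(x+Ne_j)=e^{iN\xi^0_j}u(x)$. Each $K_i$ changes by a matrix of rank $O(N^{d-1})$. Changing the $K_i$ one at a time, we see that $B$ changes by rank $O(nN^{d-1})$, and hence so does

$$\epsilon^2A-(I-BA)^*A(I-BA).$$

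This Hermitian matrix is positive semidefinite before the change. Afterwards its eigenvalues are $a(\xi)(\epsilon^2-|\Phi(\xi)|^2)$, for $\xi\in\xi^0+(2\pi/N)\mathbb Z^d$ modulo $2\pi$. At most $CnN^{d-1}$ of them can be negative. Integration over $\xi^0$ gives (5.3).

Next fix a primitive integer vector $\nu$ and a nonempty open cone in $\nu^\perp$. Let $y$ be smaller than a suitable constant $y_0$. For $\xi\perp\nu$ with $y\le|\xi|\le2y$, define the rational function $f$ by

$$f(e^{i\tau})=\Phi(\xi+\tau\nu),$$

and let $M$ be its maximum modulus on the unit circle. The function $\Phi$ is affine in the symbol of each $K_i$. Thus the poles of $f$ in the unit disk are among at most $Cn$ points $\pi_j$, listed with multiplicity. These are the zeros in the disk of the factors $1-\omega_iz_\sigma/2$, together with copies of the origin.

The projection of $\mathbb Z^d$ on $\nu^\perp$ is discrete, so $a(\xi+\tau\nu)\ge cy^2$ for real $\tau$. Each factor then has real part at least $\min(1,a)\ge cy^2$. The factors have bounded derivatives near the circle. Hence their zeros, whether inside or outside, are at distance at least $cy^2$ from it.

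Multiply $f$ by the Blaschke product with zeros $\pi_j$ and apply the maximum principle. Using $|1-\bar\pi_j\zeta|^2=|\zeta-\pi_j|^2+(1-|\zeta|^2)(1-|\pi_j|^2)$, we obtain

$$\log|f(\zeta)|\le\log M+2(1-|\zeta|)\sum_j\frac{1-|\pi_j|}{|\zeta-\pi_j|^2},\qquad|\zeta|<1. \tag{5.4}$$

This estimate and its analog for $f(1/\zeta)$ show that $|f|\le CM$ within $cy^2/n$ of the circle. By Cauchy's estimate, $|f|\ge M/2$ on an arc of length $cy^2/n$. It follows from (5.3) that the $\xi$ under consideration for which $M>2\epsilon$ have $(d-1)$-dimensional measure at most $Cn^2/(Ny^2)$. We can therefore choose $\xi$ in the given cone with $M\le2\epsilon$, provided that

$$(Cn^2/N)^{1/(d+1)}\le y<y_0. \tag{5.5}$$

Now $a(\xi+\tau\nu)=(|\xi|^2+\tau^2|\nu|^2)/2d+O((y+|\tau|)^4)$. By Rouché's theorem it vanishes at some $\tau_0=i|\xi|/|\nu|+O(y^2)$. Put $\zeta_0=e^{i\tau_0}$. Then $f(\zeta_0)=1$ unless $\zeta_0$ is one of the $\pi_j$, a possibility excluded below. Thus (5.4) gives

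$$\log\frac1{2\epsilon}\le C\sum_j\frac{y\,(1-|\pi_j|)}{|\zeta_0-\pi_j|^2}. \tag{5.6}$$

A point with $|\pi_j|\le\frac12$ contributes at most $Cy$ to the sum.

(i) Take $\nu=e_1$ and a narrow cone about $e_2$. A factor with $\omega>0$ has at most one zero in the disk, namely $\pi_j=1/w$, where

$$w=1+\lambda+\sum_{k\ge2}(1-e^{i\sigma_k\xi_k}),\qquad\lambda=d(2/\omega-1)\ge0.$$

Here $\operatorname{Re}w=1+\lambda+O(y^2)$ and $cy\le|\operatorname{Im}w|\le Cy$, while $1/\zeta_0=1+|\xi|+O(y^2)$. If $\lambda\ge1$, then $|\pi_j|\le\frac12$. If $\lambda<1$, then $1-|\pi_j|\le C(\lambda+y^2)$ and $|\zeta_0-\pi_j|\ge c(\lambda+y)$. In either case the contribution to (5.6) is at most

$$\frac{C\lambda y}{(\lambda+y)^2}+Cy.$$

The sum of this expression over $y=\frac12,\frac14,\dots$ is bounded independently of $\lambda$. If $n\le N^{1/4}$, at least $c\log N$ of these values of $y$ satisfy (5.5). Summing (5.6) over them gives $\log N\,\log(1/2\epsilon)\le Cn$, which proves (i).

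(ii) The cone $\{\nu:\nu\cdot\sigma\ge0\text{ on }\Sigma\}$ is rational and nontrivial, so we may take $\nu$ in it. Choose the cone in $\nu^\perp$ so that $|\sigma\cdot\xi|\ge c|\xi|$ for all $\sigma\in\Sigma\cap\nu^\perp$. Let $\operatorname{Im}\tau>0$ and $|\tau|\le c\sqrt y$, with $c$ small.

If $\sigma\cdot\nu=0$, then

$$z_\sigma(\xi+\tau\nu)=1+i\,\sigma\cdot\xi/d+O(y^2+|\tau|^2)$$

is not real. If $\sigma\cdot\nu>0$, the derivative of $\log|z_\sigma|$ with respect to $\operatorname{Im}\tau$ is $-\sigma\cdot\nu/d+O(y+|\tau|)<0$. Since $|z_\sigma|\le1$ for real $\tau$, we then have $|z_\sigma|<1$. In neither case can $1-\omega z_\sigma/2$ vanish.

Thus $|1-\pi_j|\ge c\sqrt y$ for all $j$. As $|1-\zeta_0|\le Cy$, we have $|\zeta_0-\pi_j|\ge\frac12|1-\pi_j|$, and (5.6) gives $\log2\le Cn\sqrt y$. Choosing the least $y$ allowed by (5.5) yields $n^{2d+4}\ge cN$. If no $y$ satisfies (5.5), then $n\ge c\sqrt N$ already. ∎

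We can now state (1.4) precisely.

**COROLLARY 5.3.** *Let $d=2$ or $3$, and fix $K\ge3$ and a sufficiently small $\epsilon>0$. Let $n^*$ be the least length of a $\Sigma$-method of accuracy $\epsilon$ on $Q_N$ whose coefficients have modulus at most $N^K$. For large $N$ the following bounds hold, with constants that may also depend on $K$ and $\epsilon$.*

| Position of the origin relative to the convex hull of $\Sigma$ | Least length |
|---|---|
| in the interior | $c\log N\le n^*\le C\log N$ |
| on the boundary | $c\,(N/\log N)^{1/2}\le n^*\le CN^{1/2}$ |
| outside | $c\,N/\log N\le n^*\le CN$ |

*Proof.* The lower bounds follow from Theorems 5.1 and 5.2, and the first upper bound from Theorem 2.2. The last upper bound is attained by the second-degree method based on the Jacobi iteration [4, Section 2].

In the boundary case, $0$ is a convex combination of corners of $\Sigma$ lying in a hyperplane through $0$. For $d\le3$, any $d$ distinct corners, no two of them opposite, are linearly independent. Hence $\Sigma$ contains a pair $\pm\sigma$, and SSOR is available.

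The row sums of $L_\sigma$ and $L_\sigma^T$ are at most $\frac12$, so their product has spectral radius at most $\frac14$. By [4, Theorem 3.1], a suitable $\omega$ then puts the eigenvalues of the SSOR matrix in $[0,1-c/N]$. This matrix is self-adjoint in the inner product $(u,Av)$, so the second-degree method reaches accuracy $\epsilon$ in $O(N^{1/2})$ steps [4, (2.18)]. Expanding either second-degree recurrence in the form (1.2) gives coefficients $O(N^2)$. ∎

The restriction $d\le3$ was used only for the upper bound in the middle row. For $d\ge4$ the origin can lie on the boundary of the hull although $\Sigma$ contains no opposite pair. We have not determined whether the exponent $\frac12$ is attained in that case.
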